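\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Non-identifiability in the\\ Non-Uniform Labeled Lattice Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit shotgun assembly for a $d$-dimensional lattice of side $n$ whose vertices receive i.i.d.\ colors from a fixed, finitely supported distribution $\pi$ with entropy $H(\pi)>0$. For fixed $d\geq 2$ and $\epsilon>0$, Gaudio, Guan, and Jin (2026) showed that if $k^d\leq(1-\epsilon)\log n^d/H(\pi)$, then with high probability the coloring is not determined by the multiset of its subgrids of side $k$. Their proof uses Fano's inequality, a continuity estimate for entropy, couplings, and two concentration inequalities. We prove the same theorem in under a page, by a counting argument whose only probabilistic tools are the union bound and Markov's inequality.
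\end{abstract}

\section{Introduction}
\label{sec:intro}

Shotgun assembly asks whether a large object is determined by an unordered collection of its small pieces. The basic example comes from DNA sequencing, where a long string must be recovered from short overlapping reads.

Mossel and Ross \cite{MR} introduced a higher-dimensional version, the labeled lattice model. Fix a distribution $\pi$ on the colors $[r]=\{1,\ldots,r\}$, and color the vertices of $[n]^d$ independently according to $\pi$. Each subgrid of side $k$ gives a \textit{$k$-card}, namely its coloring translated to $[k]^d$. The multiset of these $(n-k+1)^d$ cards is the \textit{$k$-deck}. A colored lattice is \textit{identifiable} if it is the only one with its deck. Throughout, $d$ and $\pi$ are fixed, $k=k(n)$ is a positive integer, and ``with high probability'' refers to $n\to\infty$. We assume that $\pi$ is not a point mass, so that its entropy $H(\pi):=-\sum_i\pi_i\log\pi_i$ is positive. Logarithms are natural.

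For uniform $\pi$ and $d\geq2$, Ding and Liu \cite{DL} located the threshold for identifiability at $k^d\sim\log n^d/\log r$. The critical $k$ was then confined to two consecutive values by Narayanan and Yap \cite{NY} for $d=r=2$, and by Demidovich, Panichkin, and Zhukovskii \cite{DPZ} for all $d,r\geq2$.

For general $\pi$, write $q:=\sum_i\pi_i^2$. In one dimension the threshold is $k\sim2\log n/\log(1/q)$, by work of Dyer, Frieze, and Suen \cite{DFS}. In higher dimensions, Mossel and Ross \cite{MR} proved identifiability with high probability for $k^d\geq 2(1+\epsilon)\log n^d/\log(1/q)$. Raymond, Bland, and McGoff \cite{RBM} proved a negative result in terms of $q$, which we recall in Section \ref{sec:discussion}. Recently, Gaudio, Guan, and Jin \cite{GGJ} established non-identifiability with high probability for $k^d\leq(1-\epsilon)\log n^d/H(\pi)$, a bound that is sharp in the uniform case. Theirs is the only earlier proof of this theorem that we know.

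Our contribution is a short and self-contained proof of their theorem. It needs no entropy inequalities, no typical sets, and no independence between cards. The quantity $H(\pi)$ enters only as the derivative of $\sum_i\pi_i^{1-t}$ at $t=0$.

\subsection{Related Work}
The proof draws on three earlier ideas.

\paragraph{Counting Decks}
In the uniform case, non-identifiability follows because there are far fewer decks than colorings; see \cite[Section 2.1]{DPZ}, and \cite{NY} for $d=r=2$. Martinsson \cite{Mar} made a related comparison for random jigsaw puzzles. Counting all decks only reaches $k^d\sim\log n^d/\log r$, which falls short of $\log n^d/H(\pi)$ when $\pi$ is non-uniform. We therefore count only the decks that have few distinct cards.

\paragraph{Distinct Cards}
Describing a deck by its distinct cards and their multiplicities is an idea from \cite[Lemma 3.9]{GGJ}, and it is the part of that proof which we keep. The expected number of distinct cards is estimated there implicitly, through the reciprocal of the multiplicity of a card. For $d=1$, the number of distinct cards is known as the subword complexity, and its mean has been studied in detail; see for example \cite{GW}.

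\paragraph{Fractional Union Bounds}
To estimate the number of distinct cards, we raise a union bound to a power slightly below one. This is a standard device in coding theory, familiar from the work of Gallager \cite{Gal}.

\paragraph{}
Section \ref{sec:main} states the theorem and compares the two proofs, and Section \ref{sec:proof} contains the whole of our proof. Section \ref{sec:discussion} adds a refinement and a comment on the true threshold. Section \ref{sec:conclusion} closes with open questions.

\section{Main Result}
\label{sec:main}

The following is the main theorem of \cite{GGJ}, where it appears as Theorem 2.1.

\begin{theorem}[Gaudio, Guan, and Jin]
\label{thm:main}
Fix $d\geq2$, $\epsilon>0$, and a distribution $\pi$ on $[r]$ with $H(\pi)>0$. If
\begin{equation}
\label{eq:condition}
    k^d\leq\frac{(1-\epsilon)\log n^d}{H(\pi)},
\end{equation}
then the probability that the lattice is identifiable from its $k$-deck tends to $0$ as $n\to\infty$.
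\end{theorem}

Our proof has two steps. First, decks with few distinct cards are scarce, while each individual coloring is exponentially unlikely. The identifiable colorings with such decks therefore have negligible total probability (Proposition \ref{prop:count}). The corresponding step in \cite{GGJ} uses Fano's inequality, for which the entropy of the lattice must match the logarithm of its support size to first order. This is arranged by conditioning on typical colorings, and the effect of the conditioning is controlled with Hoeffding's inequality, couplings, and the Fannes--Audenaert inequality. Counting requires only that $\max_i\pi_i<1$.

Second, under Condition \eqref{eq:condition} the deck has few distinct cards on average (Lemma \ref{lem:distinct}). For this, \cite{GGJ} partitions the lattice into disjoint blocks, separates typical from atypical cards, and applies stochastic domination and a Chernoff bound to show that a typical card repeats often. We instead bound the probability that each possible card appears at all, and sum these bounds in closed form.

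\section{Proof of Non-identifiability}
\label{sec:proof}

\subsection{Preliminaries}
Write $N:=n^d$, $K:=k^d$, and $\rho:=\max_i\pi_i<1$. We regard a card as an element of $[r]^K$, and we let $S$ be the number of distinct cards in the deck of the random lattice. The theorem reduces to a bound on $\E[S]$.

\begin{proposition}
\label{prop:count}
Suppose that $K=O(\log N)$ and $\E[S]=o(N/\log N)$. Then the lattice is identifiable with probability $o(1)$.
\end{proposition}

\begin{proof}
Let $m$ be the largest integer with $(Nr^K)^m\leq\rho^{-N/2}$. Since $K=O(\log N)$, we have $m=\Theta(N/\log N)$.

A deck with at most $m$ distinct cards is specified by a list of $m$ pairs $(\text{card},\text{multiplicity})\in[r]^K\times[N]$, where we repeat a pair if necessary to fill the list. So there are at most $(Nr^K)^m\leq\rho^{-N/2}$ such decks. Each is the deck of at most one identifiable coloring, and each coloring has probability at most $\rho^N$. Hence, by Markov's inequality,
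\[
    \P(\text{identifiable})\leq\rho^{-N/2}\rho^N+\P(S>m)\leq\rho^{N/2}+\frac{\E[S]}{m}=o(1).\qedhere
\]
\end{proof}

\subsection{Proof of the Bound on Distinct Cards}

\begin{lemma}
\label{lem:distinct}
Under Condition \eqref{eq:condition}, we have $\E[S]\leq N^{1-c}$ for some $c=c(\pi,\epsilon)>0$.
\end{lemma}

\begin{proof}
A card $w\in[r]^K$ appears at a given location with probability $p(w):=\prod_{j=1}^K\pi_{w_j}$, and there are at most $N$ locations. Let $t\in(0,1)$. The union bound and the inequality $\min\{1,x\}\leq x^{1-t}$, valid for $x\geq0$, give
\begin{equation}
\label{eq:moment}
    \E[S]\leq\sum_{w\in[r]^K}\min\{1,Np(w)\}\leq N^{1-t}\sum_{w\in[r]^K}p(w)^{1-t}=N^{1-t}f(t)^K,
\end{equation}
where $f(t):=\sum_{i:\,\pi_i>0}\pi_i^{1-t}$. Since $f(0)=1$ and $f'(0)=H(\pi)>0$, we can fix $t=t(\pi,\epsilon)\in(0,1)$ so small that
\[
    f(t)\leq1+(1+\epsilon)H(\pi)t\leq e^{(1+\epsilon)H(\pi)t}.
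\]
Condition \eqref{eq:condition} says that $KH(\pi)\leq(1-\epsilon)\log N$. Thus $f(t)^K\leq N^{(1-\epsilon^2)t}$, and \eqref{eq:moment} gives $\E[S]\leq N^{1-\epsilon^2t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition \eqref{eq:condition} gives $K=O(\log N)$, and Lemma \ref{lem:distinct} gives $\E[S]=o(N/\log N)$. Now apply Proposition \ref{prop:count}.
\end{proof}

\begin{remark}
The argument in \cite{GGJ} also yields that every estimator of the coloring from the deck fails with high probability, and so does ours. An estimator correctly recovers at most one coloring per deck, which is the only property of identifiable colorings that we used.
\end{remark}

\section{Discussion on the Threshold}
\label{sec:discussion}

This section is not needed for Theorem \ref{thm:main}. We first note that letting $t$ tend to zero in \eqref{eq:moment} replaces the factor $1-\epsilon$ by a lower-order correction.

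\begin{proposition}
\label{prop:refined}
Fix $d\geq2$ and a distribution $\pi$ on $[r]$ with $H(\pi)>0$, and write $L:=\log n^d$. There is a constant $C=C(\pi)$ such that the lattice is identifiable with probability $o(1)$ whenever
\[
    k^dH(\pi)\leq L-C\sqrt{L\log L}.
\]
\end{proposition}

\begin{proof}
Write $H=H(\pi)$. By Taylor's theorem, there is $b=b(\pi)>0$ such that $f(t)\leq1+Ht+bt^2\leq e^{Ht+bt^2}$ on $[0,1]$. Take $C:=2+b/H$ and $t:=\sqrt{(\log L)/L}$, which lies in $(0,1)$ for large $n$. Since $K\leq L/H$, inequality \eqref{eq:moment} gives
\[
    \log\frac{\E[S]}{N}\leq-t(L-KH)+Kbt^2\leq-C\log L+\frac{b}{H}\log L=-2\log L.
\]
Thus $\E[S]\leq N/\log^2N$, and Proposition \ref{prop:count} applies.
\end{proof}

For $d\geq3$, this extends the negative result of \cite{DPZ} to non-uniform colors. Indeed, let $\kappa:=(L/H(\pi))^{1/d}$ and suppose that $k\leq\kappa-\epsilon$ for a fixed $\epsilon>0$. Then $k^d\leq\kappa^d-\epsilon\kappa^{d-1}$, so $L-k^dH(\pi)=\Omega(L^{1-1/d})$. When $d\geq3$ this eventually exceeds $C\sqrt{L\log L}$, and the lattice is non-identifiable with high probability.

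It is conjectured in \cite{GGJ} that $\log n^d/H(\pi)$ is the true threshold. A comparison with \cite{RBM} shows that this cannot hold for every $\pi$. Corollary 1.3 of that paper, taken with every card observed ($\ell_n=1$ in its notation), gives non-identifiability with high probability when $k\to\infty$ and
\[
    k^d\leq\frac{(1-\epsilon)\log n^d}{2^{d-1}\log(1/q)}
\]
for a fixed $\epsilon>0$. For $\pi=(1-a,a)$, we have $\log(1/q)\sim2a$ and $H(\pi)\sim a\log(1/a)$ as $a\to0$. So for each $d\geq2$ and each sufficiently small fixed $a>0$, we have $2^{d-1}\log(1/q)<H(\pi)$, and non-identifiability persists a constant factor beyond $\log n^d/H(\pi)$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have derived the non-identifiability theorem of \cite{GGJ} from a count of decks and a single first-moment estimate. The argument gives no information about when reconstruction is possible, and it leaves the following questions.

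\begin{enumerate}
    \item For $d\geq2$, is there any non-uniform, fully supported $\pi$ whose threshold is $\log n^d/H(\pi)$?
    \item For $d=2$ and every non-degenerate $\pi$, does $k\leq(\log n^2/H(\pi))^{1/2}-\epsilon$ with fixed $\epsilon>0$ imply non-identifiability with high probability? Proposition \ref{prop:refined} requires a gap of order $\sqrt{\log\log n}$ in this dimension.
\end{enumerate}

\end{document}
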